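# A Direct Construction of Horn Rewritings for Ontologies with Tame Markings

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Kaminski and Cuenca Grau that markable $\mathcal{ALCHIF}$ ontologies have Horn rewritings of polynomial size. Its proof passes through first-order programs with function symbols. We give a short argument that works on the ontology itself, using a renaming of concepts and four axiom schemata. The argument applies whenever the marking is *tame*, a condition on the use of $\top$ that holds automatically if $\top$ occurs in no rule body. Some such condition is unavoidable: with markability understood as in the original examples, the unrestricted theorem fails already for $\mathcal{ELU}$, unless PTime = NP. Our rewritings also dispense with the role inclusions that were previously added for at-most restrictions.

## 1 Introduction

Disjunction makes reasoning over large datasets expensive. Satisfiability is NP-hard in data complexity for basic description logics (DLs) with disjunction, whereas it is tractable for expressive Horn DLs [Hustadt et al., 2005; Ortiz et al., 2011]. It is therefore useful to know when an ontology has a *Horn rewriting*: a Horn ontology that is consistent with exactly the same datasets.

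Kaminski and Cuenca Grau [2015], henceforth KCG, proposed a sufficient condition called *markability*. Their main result (Theorem 15 in the arXiv version, to which we refer throughout) states that a markable $\mathcal L$ ontology has a polynomial rewriting

- in Horn-$\mathcal L$, for $\mathcal L$ between $\mathcal{ALC}$ and $\mathcal{ALCHI}$;
- in Horn-$\mathcal{LH}$, for $\mathcal L$ between $\mathcal{ALCF}$ and $\mathcal{ALCHIF}$; and
- in Horn-$\mathcal{ALC}$, for $\mathcal L=\mathcal{ELU}$.

Their proof has three stages. The ontology is first turned into a program by a special Skolemisation. The program is then *transposed* into a Horn program, which is justified by two inductions on hyperresolution derivations. Finally, fourteen kinds of rules are translated back into axioms, and each kind is verified in both directions.

This paper replaces the three stages with one construction. Our contributions are the following.

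In Section 3, we observe that transposition is a renaming in the sense of Lewis [1978]. Under the standard semantics, its correctness for programs then takes a few lines.

In Section 4, we extract the four properties of markings that we need, and we examine the hypothesis of KCG's theorem. Their definition can be read in two ways. Taken literally, it admits only Horn ontologies. Taken as in their examples, it admits an $\mathcal{ELU}$ ontology that expresses 3-colourability, so the theorem is false unless PTime = NP. The cause is the concept $\top$, and we introduce *tame* markings to exclude its harmful uses.

In Section 5, we prove that every $\mathcal L$ ontology with a tame marking has a quadratic rewriting in Horn-$\mathcal L$, for each $\mathcal L$ between $\mathcal{ALC}$ and $\mathcal{ALCHIF}$. This covers the literal statement of KCG, all markable ontologies without $\top$ in rule bodies, and further ontologies that do use $\top$. The target Horn-$\mathcal{LH}$ improves to Horn-$\mathcal L$. The proof uses no result of KCG, no calculus and no Herbrand models.

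Complete proofs are given in the appendix.

## 2 Preliminaries

We give $\top$, $\bot$ and equality $\approx$ their standard meaning, and we do not assume unique names.

**Programs.** A *rule* is a universally quantified implication from a conjunction of distinct atoms (the *body*) to a disjunction of distinct atoms (the *head*). Function symbols are allowed, and every variable must occur in the body. A *program* is a finite set of rules. It is *Horn* if no head has two or more atoms. A *dataset* is a finite nonempty set of ground function-free atoms.

**Ontologies.** A *role* is a role name $R$ or its inverse $R^-$, with $(R^-)^-=R$. By a *concept* we mean a concept name, $\top$ or $\bot$. As in KCG, an $\mathcal{ALCHIF}$ *ontology* is a finite set of axioms from Table 1. It is *Horn* if $m\le 1$ in all axioms T1. The body and head of an axiom $\alpha$ are those of its translation $\pi(\alpha)$.

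| | Axiom $\alpha$ | Translation $\pi(\alpha)$ |
|---|---|---|
| T1 | $A_1\sqcap\dots\sqcap A_n\sqsubseteq C_1\sqcup\dots\sqcup C_m$ | $\bigwedge_i A_i(x)\to\bigvee_j C_j(x)$ |
| T2 | $\exists R.A\sqsubseteq C$ | $R(x,y)\wedge A(y)\to C(x)$ |
| T3 | $A\sqsubseteq\exists R.B$ | $A(x)\to R(x,f(x))$ and $A(x)\to B(f(x))$ |
| T4 | $A\sqsubseteq\forall R.C$ | $A(x)\wedge R(x,y)\to C(y)$ |
| T5 | $S\sqsubseteq R$ | $S(x,y)\to R(x,y)$ |
| T6 | $A\sqsubseteq{\le}1\,R.B$ | $A(z)\wedge R(z,x)\wedge R(z,y)\wedge B(x)\wedge B(y)\to x\approx y$ |

*Table 1: Normal form. Here $A,A_i,B$ are names or $\top$, and $C,C_j$ are names or $\bot$. In T5, $S$ is a role name. An atom $P^-(x,y)$ stands for $P(y,x)$.*

The logic $\mathcal{ELU}$ allows T1–T3 and $\mathcal{ALC}$ allows T1–T4, both without inverses. The letters $\mathcal I$, $\mathcal H$ and $\mathcal F$ add inverses, T5 and T6, respectively.

Given an ontology $\mathcal O$, let $\sqsubseteq^*$ be the least preorder on roles with $S\sqsubseteq^*R$ and $S^-\sqsubseteq^*R^-$ for each $S\sqsubseteq R$ in $\mathcal O$. To treat T2 and T4 together, we write $X\to_R C$ if $\mathcal O$ contains
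$$X\sqsubseteq\forall S.C\quad\text{or}\quad\exists S^-.X\sqsubseteq C\qquad\text{for some role }S\text{ with }R\sqsubseteq^*S.$$
In that case, in every model of $\mathcal O$, each $R$-edge that starts in $X$ ends in $C$.

**Rewritings.** A program or ontology $\mathcal F'$ is a *rewriting* of $\mathcal F$ if $\mathcal F\cup\mathcal D$ and $\mathcal F'\cup\mathcal D$ are equisatisfiable for all datasets $\mathcal D$ over the predicates of $\mathcal F$.

KCG axiomatise $\top$, $\bot$ and $\approx$, and they allow the empty dataset. For ontologies this gives the same notion of rewriting. A model in their sense becomes a standard one after restriction to $\top$ and factoring by $\approx$, and their semantics makes every ontology consistent with the empty dataset.

## 3 Program Transposition as Renaming

**Markability.** KCG add three groups of auxiliary rules to a program $\mathcal P$:

- $\mathcal P^\top$ derives $\top$ for constants and contains the rules $Q(x_1,\dots,x_n)\to\top(x_i)$;
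- $\mathcal P^\bot$ is the rule with body $\bot(x)$ and empty head; and
- $\mathcal P^\approx$ consists of the congruence axioms, including transitivity and $\top(x)\to x\approx x$.

These rules are valid in our semantics, but they matter for the next definition.

**Definition 1.** Consider the rules of $\mathcal P\cup\mathcal P^\bot\cup\mathcal P^\approx$. A predicate is *disjunctive* if it can be reached from the head of a non-Horn rule by zero or more steps from the body of a rule to its head. A *marking* of $\mathcal P$ is a set $M$ of disjunctive predicates such that, in each of these rules,

1. at most one body atom has its predicate in $M$;
2. at most one head atom has its predicate outside $M$; and
3. if a body predicate is in $M$, then so are all head predicates. ⋄

Transitivity and condition 1 give ${\approx}\notin M$. The rule $\top(x)\to x\approx x$ and condition 3 then give $\top\notin M$.

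The wording of KCG also subjects $\mathcal P^\top$ to these conditions. We call this the *literal reading*. Under it, marking any predicate of positive arity would force $\top\in M$, so an ontology can only have the empty marking and must already be Horn. The markings in KCG's examples are nonempty and omit $\top$. They conform to Definition 1, and Kaminski et al. [2014b] likewise leave $\mathcal P^\top$ out of the dependency graph. We therefore work with Definition 1.

**Transposition.** If $\overline C$ denotes the complement of $C$, then $B(x)\to C(x)\vee D(x)$ and $B(x)\wedge\overline C(x)\to D(x)$ say the same thing. Transposition applies this step to all predicates in $M$. Up to auxiliary rules, KCG define it as follows.

**Definition 2.** Take a fresh predicate $\overline Q$ for each $Q\in M\cup\{\bot\}$. The program $\Xi_M(\mathcal P)$ consists of:

1. the rules of $\mathcal P$, with each atom $Q(\vec t)$, $Q\in M$, moved to the other side as $\overline Q(\vec t)$, an empty head written as $\bot(z)$, and $\overline\bot(x)$ added to the body for each variable $x$ missing from it;
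2. $\overline\bot(z)\wedge Q(\vec x)\wedge\overline Q(\vec x)\to\bot(z)$ for each $Q\in M$; and
3. $Q(x_1,\dots,x_n)\to\overline\bot(x_i)$ and $\bigwedge_i\overline\bot(x_i)\to\overline\bot(f(\vec x))$ for all predicates $Q$ and function symbols $f$ of $\mathcal P$, including constants. ⋄

**Theorem 3** (KCG, Theorem 7, under the standard semantics). *For every marking $M$ of $\mathcal P$, the program $\Xi_M(\mathcal P)$ is Horn, has polynomial size, and is a rewriting of $\mathcal P$.*

We will reuse the idea of this theorem, but not the theorem itself.

## 4 Markings of DL Ontologies

KCG define markings of an ontology through a program, which we need only for its syntax.

**Definition 4.** The program $\xi(\mathcal O)$ contains $\pi(\alpha)$ for each $\alpha\in\mathcal O$ not of type T3. For each $A\sqsubseteq\exists R.B$ in $\mathcal O$, with $f=f_{R,B}$, it also contains
$$\begin{aligned}
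A(x)&\to B(f(x)), &&&&(1)\\
X(x)\wedge B(f(x))&\to C(f(x)) &&\text{whenever }X\to_RC, &&(2)\\
X(f(x))&\to C(x) &&\text{whenever }X\to_{R^-}C. &&(3)
\end{aligned}$$
A *marking of $\mathcal O$* is a marking of $\xi(\mathcal O)$, and $\mathcal O$ is *markable* if it has one. ⋄

KCG also include variants of the rules for T6 with functional terms. These have head predicate $\approx$ and no new body predicates, so they do not affect markings.

Fix a marking $M$ of $\mathcal O$. We call a concept *marked* if it belongs to $M$ or is $\bot$. A *marked existential* is an axiom $A\sqsubseteq\exists R.B$ of $\mathcal O$ with $A$ marked. We write $\mathcal O_0$ for $\mathcal O$ without its marked existentials.

**Lemma 5.** *The axioms of $\mathcal O$ have the following properties.*

- **(M1)** *In T1, at most one $A_i$ is marked and at most one $C_j$ is unmarked.*
- **(M2)** *In T1–T4, if a concept on the left is marked, so is every concept on the right.*
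- **(M3)** *In T6, neither concept is marked.*
- **(M4)** *If $A\sqsubseteq\exists R.B$ is a marked existential and $X\to_RC$, then $X$ is unmarked and $C$ is marked.*

Rule (3) does not test whether $x$ actually needs the successor $f(x)$. KCG justify this by letting an unneeded successor be an element that belongs to no concept. For $X=\top$ there is no such element, and the problem affects the theorem as well as its proof. Consider the following axioms, for $i=1,2,3$:
$$V\sqsubseteq X_1\sqcup X_2\sqcup X_3,\qquad X_i\sqsubseteq\exists R_i.Y,\qquad \exists E.C_i\sqsubseteq D_i,\qquad C_i\sqcap D_i\sqsubseteq\bot .$$
Let $\mathcal O_{\rm dom}$ extend them with the axioms $\exists R_i.\top\sqsubseteq C_i$. Let $\mathcal O_{\rm fun}$ extend them instead with $R_i\sqsubseteq S$, $\ V\sqsubseteq{\le}1\,S.\top$ and $\exists R_i.V\sqsubseteq C_i$.

**Proposition 6.** *The set $\{X_1,X_2,X_3,Y\}$ is a marking of both $\mathcal O_{\rm dom}$ and $\mathcal O_{\rm fun}$. Unless PTime = NP, neither ontology has a Horn-$\mathcal{ALCHIF}$ rewriting of any size.*

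Since $\mathcal O_{\rm dom}$ is in $\mathcal{ELU}$, all three parts of KCG's theorem need an additional hypothesis. Ours is phrased in terms of a set $K$ of predicates that may have to hold at the witness of a marked existential.

**Definition 7.** Let $K$ be the least set of predicates that contains $\top$ and all marked concepts and has the following property: if it contains all body predicates of an axiom T1–T5 of $\mathcal O_0$, then it contains all its head predicates. The marking $M$ is *tame* if, for each marked existential $A\sqsubseteq\exists R.B$ and each concept $X\in K$:

- **(S1)** $X\to_{R^-}C$ implies that $C$ is marked; and
- **(S2)** $\mathcal O$ has no axiom $Y\sqsubseteq{\le}1\,S.X$ or $X\sqsubseteq{\le}1\,S^-.Y$ with $R\sqsubseteq^*S$. ⋄

For marked $X$, the two conditions already follow from (M2) and (M3). Tameness thus concerns only $\top$ and the unmarked concepts derived with its help. Neither condition can be dropped, since the marking in Proposition 6 violates only (S1) for $\mathcal O_{\rm dom}$ and only (S2) for $\mathcal O_{\rm fun}$.

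**Proposition 8.** *A marking of $\mathcal O$ is tame in each of the following cases:*

1. *there is no marked existential, as under the literal reading;*
2. *no axiom T1 or T3 has only $\top$ on the left, and (S1) and (S2) hold for $X=\top$;*
3. *$\top$ occurs in the body of no axiom.*

## 5 Rewriting Ontologies with Tame Markings

We illustrate the construction with the ontology $\mathcal O_{\rm ex}$ given by
$$A\sqsubseteq B\sqcup C,\qquad B\sqsubseteq\exists R.D,\qquad G\sqsubseteq\forall R.E,\qquad \exists R.E\sqsubseteq\bot,\qquad C\sqcap G\sqsubseteq\bot$$
and its tame marking $\{B,D,E,\bot\}$. Renaming turns the first axiom into $A\sqcap\overline B\sqsubseteq C$ and the fourth into $\top\sqsubseteq\forall R.\overline E$. In general, renaming takes care of all of $\mathcal O_0$.

**Definition 9.** Take a fresh name $\overline X$ for each concept name $X$ of $\mathcal O$, and put $\overline\bot=\top$ and $\overline\top=\bot$. The ontology $\mathcal T$ is obtained from $\mathcal O_0$ as follows.

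1. In each axiom T1, move every marked concept $X$ to the other side as $\overline X$. An empty left side is $\top$ and an empty right side is $\bot$.
2. For marked $A$, replace $\exists R.A\sqsubseteq C$ by $\overline C\sqsubseteq\forall R.\overline A$, and replace $A\sqsubseteq\forall R.C$ by $\exists R.\overline C\sqsubseteq\overline A$.
3. Add $X\sqcap\overline X\sqsubseteq\bot$ for each concept name $X$ of $\mathcal O$. ⋄

For an interpretation $\mathcal J$, let $\mathcal J^\circ$ be the result of reinterpreting each marked name $X$ as the complement of $\overline X^{\mathcal J}$.

**Lemma 10.** *The ontology $\mathcal T$ is Horn. Moreover:*

1. *A model of $\mathcal O_0$ becomes a model of $\mathcal T$ when each $\overline X$ is interpreted as the complement of $X$.*
2. *If $\mathcal J\models\mathcal T$, then $\mathcal J^\circ\models\mathcal O_0$, and each concept $X$ over the signature of $\mathcal O$ satisfies*
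$$X^{\mathcal J}\subseteq X^{\mathcal J^\circ}\subseteq\Delta^{\mathcal J}\setminus\overline X^{\mathcal J}.$$
*The first inclusion is an equality if $X$ is unmarked, and the second if $X$ is marked.*

Renaming does not work for the marked existential $B\sqsubseteq\exists R.D$, where it gives the non-Horn axiom $\top\sqsubseteq\overline B\sqcup\exists R.D$. Instead, we let every element *try* to build a witness, and we derive $\overline B$ if the attempt fails. Attempts take place in a second copy of the signature, in which a contradiction yields a concept name $F$ ("failure") in place of $\bot$.

**Definition 11.** For each concept or role name $s$ of $\mathcal O\cup\mathcal T$, let $s^0=s$ and let $s^1$ be fresh. Put $\top^0=\top^1=\top$, $\bot^0=\bot$ and $\bot^1=F$, with $F$ a fresh concept name, and put $(R^-)^i=(R^i)^-$. We write $\overline X^i$ for $(\overline X)^i$ and call $i$ the *level*.

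Let $\mathcal T^1$ consist of the axioms of $\mathcal T$ with each symbol $s$ replaced by $s^1$, together with $\exists R^1.F\sqsubseteq F$ for each role $R$ in an axiom T3 of $\mathcal T$.

The ontology $\mathcal O_M$ consists of $\mathcal T$, $\mathcal T^1$ and the following axioms, for each marked existential $\alpha=A\sqsubseteq\exists R.B$ and each $i\in\{0,1\}$, where $W=W_{\alpha,i}$ is a fresh role name:
$$\begin{aligned}
&\text{(W1)} & \top&\sqsubseteq\exists W.B^1\\
&\text{(W2)} & \exists W.F&\sqsubseteq\overline A^i\\
&\text{(W3)} & X^i&\sqsubseteq\forall W.C^1 &&\text{whenever }X\to_RC\\
&\text{(W4)} & \overline C^i&\sqsubseteq\forall W.\overline X^1 &&\text{whenever }X\to_{R^-}C.\qquad\diamond
\end{aligned}$$

The ontology $\mathcal O_{\rm ex}$ is inconsistent with $\{A(a),G(a)\}$. In the rewriting, (W1) gives $a$ a $W$-successor, which belongs to $E^1$ by (W3) and to $\overline E^1$ by (W4). This successor is therefore in $F$, and (W2) yields $\overline B(a)$. We obtain $C(a)$, which contradicts $G(a)$.

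**Lemma 12.** *If $M$ is a tame marking of $\mathcal O$, then $\mathcal O_M$ is a rewriting of $\mathcal O$.*

All axioms of $\mathcal O_M$ are Horn and in normal form. The ontologies $\mathcal T$ and $\mathcal T^1$ have linear size, and each marked existential contributes linearly many axioms of constant size. Inverse roles, T5 and T6 each occur in $\mathcal O_M$ only if they occur in $\mathcal O$. Together with Lemma 12 and Proposition 8, this proves our main result.

**Theorem 13.** *Let $\mathcal L$ be a DL between $\mathcal{ALC}$ and $\mathcal{ALCHIF}$. Every $\mathcal L$ ontology with a tame marking has a Horn-$\mathcal L$ rewriting of quadratic size, computable in polynomial time from the ontology and the marking. For an $\mathcal{ELU}$ ontology with a tame marking, the rewriting is in Horn-$\mathcal{ALC}$.*

*In particular, this applies to every markable ontology without $\top$ in the body of an axiom, and to every ontology that is markable under the literal reading.*

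## 6 Related Work

Kaminski et al. [2014a; 2014b; 2016] developed transposition and markability for Disjunctive Datalog. KCG extended both to programs with function symbols and to rewritings within DLs, and theirs is the only earlier proof of the DL result that we know of. We take from them the complement predicates and the idea of giving every element a successor along a fresh role. We use such successors only for marked existentials and keep all other existential axioms. This is why at-most restrictions need no translation.

Lewis [1978] studied clause sets that become Horn when some predicates are complemented. Theorem 3 and Lemma 10 are instances of that idea, with disjointness axioms added so that the data can stay unchanged.

The remaining devices are also borrowed. Replacing $\bot$ by an ordinary atom is familiar from minimal logic and from the translation of Friedman [1978]. An element at which all predicates hold is the critical instance of Marnette [2009]. Emptying all predicates outside a closed signature is the principle behind locality-based modules [Cuenca Grau et al., 2008].

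## 7 Conclusion and Future Work

An ontology with a tame marking can be made Horn by complementing its marked concepts and testing the witnesses of its marked existentials. The construction is quadratic and preserves each logic between $\mathcal{ALC}$ and $\mathcal{ALCHIF}$. Unless PTime = NP, tameness cannot simply be omitted, but it is not necessary for an individual ontology to be rewritable. It would be interesting to relax (S2) in the absence of role inclusions, and to determine how many markable ontologies used in practice have tame markings.

## A Proofs for Section 3

**Proof of Theorem 3.** The size bound is immediate. If a rule has a body atom over $M$, then its new head has exactly one atom, by conditions 1 and 3 of Definition 1. Otherwise its new head has at most one atom, by condition 2. So $\Xi_M(\mathcal P)$ is Horn.

Call an interpretation *exact* if $\overline\bot$ holds everywhere and $\overline Q$ is the complement of $Q$ for all $Q\in M$. In an exact interpretation, each rule of $\mathcal P$ is equivalent to its transposed form, and the rules in items 2 and 3 of Definition 2 hold. Hence the exact expansion of a model of $\mathcal P\cup\mathcal D$ satisfies $\Xi_M(\mathcal P)\cup\mathcal D$.

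Conversely, take a model of $\Xi_M(\mathcal P)\cup\mathcal D$. By item 3, the extension of $\overline\bot$ contains all constants and is closed under all functions. Rules are universal sentences, so we may restrict the model to this set. Now reinterpret each $Q\in M$ as the complement of $\overline Q$, which leaves $\bot$ empty. By item 2 no predicate shrinks, so $\mathcal D$ still holds. The transposed rules mention no predicate that has changed, so they still hold too. The result is exact and therefore satisfies $\mathcal P$. ∎

## B Proofs for Section 4

**Proof of Lemma 5.** Properties (M1) and (M2) are the conditions of Definition 1 for $\pi(\alpha)$, or for rule (1) if $\alpha$ has type T3. Counting $\bot$ as marked does no harm, since it occurs only on the right. Property (M3) follows from condition 3 and ${\approx}\notin M$. For (M4), rule (1) gives $B\in M$. Conditions 1 and 3 for rule (2) then give $X\notin M$ and $C\in M$. ∎

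**Proof of Proposition 6.** The four predicates are disjunctive. They occur only in the rules $V(x)\to\bigvee_iX_i(x)$ and $X_i(x)\to Y(f_{R_i,Y}(x))$ and in their own congruence rules. These rules satisfy Definition 1. All other rules are Horn and have no marked atoms, so they satisfy it as well.

Given a nonempty graph, let $\mathcal D$ contain $V(v)$ for each vertex and $E(u,v)$ for each edge. For $\mathcal O_{\rm fun}$, also include $S(v,v)$ for each vertex.

In a model of either ontology and $\mathcal D$, each vertex $v$ lies in some $X_i$ and so has an $R_i$-successor. For $\mathcal O_{\rm dom}$ this gives $C_i(v)$ directly. For $\mathcal O_{\rm fun}$ the successor must be $v$ itself, which lies in $V$, so again $C_i(v)$ holds. Adjacent vertices cannot share a $C_i$, and hence the graph is 3-colourable.

Conversely, a 3-colouring gives a model on the vertex set. Interpret $V$ and $Y$ as all vertices, $X_i$ and $C_i$ as the $i$-th colour class, and $R_i$ as the identity on that class. Interpret $S$ as the identity, $E$ as the edge relation, and $D_i$ as $\exists E.C_i$.

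Satisfiability with respect to a fixed Horn-$\mathcal{ALCHIF}$ ontology is decidable in time polynomial in the dataset [Hustadt et al., 2005; Ortiz et al., 2011]. A Horn rewriting would therefore put 3-colourability in PTime. ∎

**Proof of Proposition 8.** Case 1 is vacuous, and case 3 is a special case of case 2. In case 2, consider an axiom of $\mathcal O_0$ whose body predicates are all marked concepts or $\top$. Its body has no role, so it has type T1 or T3, and by assumption it has a marked concept on the left. It is not a marked existential, so it has type T1, and its head concepts are marked by (M2). Thus $K$ consists of $\top$ and the marked concepts. Conditions (S1) and (S2) hold for $\top$ by assumption, and for marked concepts by (M2) and (M3). ∎

## C Proofs for Section 5

**Proof of Lemma 10.** By (M1) and (M2), step 1 of Definition 9 leaves at most one concept on the right, so $\mathcal T$ is Horn. Steps 1 and 2 put bars only on marked concepts, by (M2). Each axiom they produce is therefore equivalent to its original whenever $\overline X$ is the complement of $X$ for all marked $X$. This gives claim 1.

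For claim 2, the inclusions and equalities follow from the axioms $X\sqcap\overline X\sqsubseteq\bot$ and the definition of $\mathcal J^\circ$. In particular, $\mathcal J^\circ$ differs from $\mathcal J$ only by enlarging marked names. These names do not occur in the axioms produced by steps 1 and 2. So $\mathcal J^\circ$ satisfies those axioms, and hence their originals. Every other axiom of $\mathcal O_0$ belongs to $\mathcal T$ and, by (M3), contains marked names only positively. It therefore remains true in $\mathcal J^\circ$. ∎

**Proof of Lemma 12.** Let $\mathcal D$ be a dataset over the predicates of $\mathcal O$. In both directions we use that the axioms of Table 1 are preserved under disjoint unions.

**Step 1: from $\mathcal O$ to $\mathcal O_M$.** Let $\mathcal I$ be a model of $\mathcal O\cup\mathcal D$ with domain $\Delta$. Interpret barred names as complements, so that $\mathcal I\models\mathcal T$ by Lemma 10. We define $\mathcal J$ on $\Delta\cup\Delta'$, where $\Delta'$ is a disjoint copy of $\Delta$. Constants are interpreted as in $\mathcal I$.

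- On $\Delta$, both $s^0$ and $s^1$ are interpreted as $s^{\mathcal I}$. In particular, $F$ is empty there.
- On $\Delta'$, the symbols of level 0 form a copy of $\mathcal I$. Every concept of level 1, including $F$, holds throughout $\Delta'$, and every role of level 1 is the identity there.

Each part satisfies $\mathcal T\cup\mathcal T^1$, so $\mathcal J\models\mathcal T\cup\mathcal T^1\cup\mathcal D$.

For each marked existential $\alpha=A\sqsubseteq\exists R.B$ and each level $i$, we give every element $u$ exactly one $W_{\alpha,i}$-successor.

- If $u$ is in $\overline A^i$, choose any element of $\Delta'$. Then (W2) holds at $u$ trivially. Axioms (W1), (W3) and (W4) hold because the successor is in every concept of level 1.
- Otherwise $u\in\Delta$ or $i=0$, so the level-$i$ concepts of $u$ are those of some $d\in A^{\mathcal I}$. Choose $e\in B^{\mathcal I}$ with $(d,e)\in R^{\mathcal I}$. Then (W1) holds at $u$, and so does (W2) because $e$ is not in $F$. Axioms (W3) and (W4) hold because $(d,e)$ is an $R$-edge in a model of $\mathcal O$.

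Thus $\mathcal J\models\mathcal O_M\cup\mathcal D$.

**Step 2: from $\mathcal O_M$ to $\mathcal O$.** Let $\mathcal J\models\mathcal O_M\cup\mathcal D$. We extract one model of $\mathcal O_0$ from each level and then connect the two.

Let $\Delta_0$ be the domain of $\mathcal J$ and let $\Delta_1=\Delta_0\setminus F^{\mathcal J}$, which we allow to be empty. Let $\mathcal J_i$ interpret each name $s$ as the restriction of $(s^i)^{\mathcal J}$ to $\Delta_i$. Clearly $\mathcal J_0\models\mathcal T$. We also have $\mathcal J_1\models\mathcal T$. Indeed, axioms other than T3 are universal and survive restriction, and the axioms $\exists R^1.F\sqsubseteq F$ keep the T3 witnesses of elements of $\Delta_1$ inside $\Delta_1$.

Let $\mathcal I_0=\mathcal J_0^\circ$, and let $\mathcal I_1$ be $\mathcal J_1^\circ$ with all concept and role names outside $K$ made empty. By Lemma 10, $\mathcal I_0\models\mathcal O_0\cup\mathcal D$ and $\mathcal J_1^\circ\models\mathcal O_0$. Emptying names cannot violate T6. Any other axiom of $\mathcal O_0$ either has a body predicate outside $K$ and becomes vacuous, or has all its predicates in $K$ and is unaffected. Hence $\mathcal I_1\models\mathcal O_0$.

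For $d\in\Delta_i$ and any concept $X$, with $X\in K$ if $i=1$, Lemma 10 also gives
$$d\in(X^i)^{\mathcal J}\ \Longrightarrow\ d\in X^{\mathcal I_i}\ \Longrightarrow\ d\notin(\overline X^i)^{\mathcal J}.\tag{$*$}$$
The first implication reverses for unmarked $X$ and the second for marked $X$. The proviso $X\in K$ is met whenever $X$ is marked or $X^{\mathcal I_1}$ is nonempty.

We build $\mathcal I$ from the disjoint union of $\mathcal I_0$ and $\mathcal I_1$, with constants interpreted in $\mathcal I_0$. Consider each marked existential $\alpha=A\sqsubseteq\exists R.B$, each level $i$ and each $d\in A^{\mathcal I_i}$. By (W1), $d$ has a $W_{\alpha,i}$-successor $e\in(B^1)^{\mathcal J}$. By $(*)$, $d$ is not in $\overline A^i$, so $e\in\Delta_1$ by (W2). Since $B$ is marked, $(*)$ gives $e\in B^{\mathcal I_1}$. We add an $S$-edge from $d$ in $\mathcal I_i$ to $e$ in $\mathcal I_1$ for every role $S$ with $R\sqsubseteq^*S$.

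All marked existentials now hold. The dataset, the axioms T1 and the remaining axioms T3 are preserved, because we only added edges. The axioms T5 hold because the new edges are closed under $\sqsubseteq^*$.

It remains to check T2, T4 and T6. An axiom T2 or T4 says that, for some role $S$, all $S$-edges starting in a concept $X$ end in a concept $C$. An axiom $Y\sqsubseteq{\le}1\,S.Z$ counts the $S$-edges from $Y$ to $Z$. We show that each new $S$-edge obeys the former and is not counted by the latter. With $\alpha,i,d,e$ as above, there are two cases.

- *The edge is $(d,e)$ and $R\sqsubseteq^*S$.* Then $X\to_RC$, so $X$ is unmarked and $C$ is marked by (M4). Using $(*)$, (W3) and $(*)$ in turn,
$$d\in X^{\mathcal I_i}\Rightarrow d\in(X^i)^{\mathcal J}\Rightarrow e\in(C^1)^{\mathcal J}\Rightarrow e\in C^{\mathcal I_1}.$$
By (S2) we have $Z\notin K$. So $e\notin Z^{\mathcal I_1}$, and the edge is not counted.

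- *The edge is $(e,d)$ and $R\sqsubseteq^*S^-$.* Then $X\to_{R^-}C$. If $e\in X^{\mathcal I_1}$, then $X\in K$, so $C$ is marked by (S1). Using $(*)$, (W4) and $(*)$ in turn,
$$e\in X^{\mathcal I_1}\Rightarrow e\notin(\overline X^1)^{\mathcal J}\Rightarrow d\notin(\overline C^i)^{\mathcal J}\Rightarrow d\in C^{\mathcal I_i}.$$
By (S2) we have $Y\notin K$. So $e\notin Y^{\mathcal I_1}$, and the edge is not counted.

Hence $\mathcal I\models\mathcal O\cup\mathcal D$. ∎
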